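# CONVEX MINIMIZATION OVER FIXED POINT SETS IN DIMENSION AT LEAST THREE: WHEN DOES A CONVERGENT ALGORITHM EXIST?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex function, Lipschitz on bounded sets, on a real Hilbert space of dimension at least three. We determine when some algorithm, using only evaluations of finitely many firmly nonexpansive mappings, converges to a minimizer of $f$ over their common fixed point set whenever a minimizer exists. For weak and for strong convergence, the answer is an explicit condition on the level sets of $f$. When the condition fails, no deterministic or randomized algorithm succeeds on all instances. When it holds and the users' functions are convex with Lipschitz gradients, Iiduka's incremental and broadcast algorithms succeed, with one extra step-size condition and without his strict convexity and boundedness assumptions. As consequences, no algorithm can always replace weak by strong convergence in Iiduka's theorems, and no first-order method converges to a solution on all smooth convex bilevel problems in $\mathbb R^3$. Likewise, no projection method always converges to a minimizer of a nonzero linear function over a nonempty compact intersection of two closed convex sets in $\mathbb R^4$.

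**Key words.** bilevel optimization, distributed optimization, fixed point optimization algorithm, nonexpansive mapping, weak and strong convergence, well-posedness

**AMS subject classifications.** 47H09, 49K40, 65K05, 90C25

## 1. Introduction

This paper asks for which convex functions $f$ on a real Hilbert space $H$ there is a convergent algorithm for the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in X:=\bigcap_{i\in I}\mathrm{Fix}\big(T^{(i)}\big),\qquad I:=\{1,\dots,K\}.\tag{1.1}$$

Each $T^{(i)}\colon H\to H$ is firmly nonexpansive and is available only through its values. In a networked system, $f=\sum_{i\in I}f^{(i)}$, and user $i$ holds $f^{(i)}$ and $T^{(i)}$ [13]. Metric projections $T^{(i)}$ give minimization over an intersection of convex sets. The choice $T^{(1)}=\mathrm{Id}-\nabla G$ gives the bilevel problem of minimizing $f$ over the minimizers of a smooth convex function $G$.

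Convergence theorems for Problem (1.1) and its relatives typically carry one of three restrictions.

(I) *The objective has curvature.* The hybrid steepest descent method converges strongly for smooth, strongly convex $f$ [18]. Iiduka's incremental and broadcast algorithms converge weakly for smooth, strictly convex $f^{(i)}$, provided that the iterates are bounded [13].

(II) *The conclusion is weaker than convergence.* For merely convex $f$ in finite dimensions, the distance to the solution set tends to zero under boundedness hypotheses [15, 17]. For splitting methods without a constraint qualification, there are results on objective values [16].

(III) *The constraints are regular.* An error bound, or a summability condition linking the step sizes to the constraints, yields convergence of the iterates or of their averages [1, 7, 9].

Our aim is to decide to what extent such restrictions are forced on every algorithm. The answer involves two features of $f$. Write $\mathrm{Argmin}\,f$ for its set of unconstrained minimizers, which may be empty. The first feature is a rotundity condition:

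**(R)** $f$ is not constant on any nondegenerate segment in $H\setminus\mathrm{Argmin}\,f$.

The second is the *flat radius* at a point $z\notin \mathrm{Argmin}\,f$,

$$\varrho(z):=\sup\{\rho>0: f(z+\rho u_k)\to f(z)\text{ for some unit vectors }u_k\rightharpoonup0\},\tag{1.2}$$

with $\sup\emptyset:=0$. It vanishes in finite dimensions.

Suppose that $\dim H\ge3$ and that $f$ is Lipschitz on bounded sets. Theorems 2.1 and 2.2 show that an algorithm converging to a solution, on every instance that has one, exists exactly in the following cases.

| Prior information on $X$ | Weak convergence | Strong convergence |
|---|---|---|
| none | (R) and $\varrho<\infty$ pointwise | (R) and $\varrho\equiv0$ |
| a ball containing $X$ | (R) | (R) and $\varrho\equiv0$ |

For convex $f^{(i)}$ with Lipschitz gradients, all four entries are attained by the algorithms of [13], under one additional step-size condition. Thus, if any algorithm handles a given objective for all constraints, these algorithms do too.

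The conditions in the table are of a classical type: they express well-posedness [8] and parallel the conditions of Fan and Glicksberg for norms [10]. The main new assertion is that they are *necessary* for every algorithm.

Earlier negative results known to us are of two other kinds. Counterexamples such as [5, 6, 12] concern particular iterations. Noncomputability results such as [2, 14] concern approximate input data and error control, and they already apply to problems that have convergent algorithms. Here the evaluations are exact, the algorithm is arbitrary, and no error control is required.

We use the familiar strategy of waiting until an algorithm commits itself and then changing the instance; see [4, 11]. Exact evaluations obstruct this strategy, because an algorithm that hits a fixed point has certified it forever. The obstruction is real: in the plane, given a disc containing $X$, *every* convex $f$ admits a convergent algorithm (Proposition 5.1). In higher dimensions we overcome it by a local modification of convex functions.

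Section 2 states the characterization. Section 3 proves the convergence results, and Section 4 proves that they cannot be improved. Section 5 gives examples, and Section 6 lists remaining questions.

## 2. Problem Formulation, Main Results, and Preliminaries

ASSUMPTION 2.1.

(A1) *Each $T^{(i)}\colon H\to H$ is firmly nonexpansive.*

(A2) *$f\colon H\to\mathbb R$ is convex and Lipschitz on bounded sets.*

(A3) *Problem (1.1) has a solution.*

We fix $f$ satisfying (A2). An *instance* is a tuple $(T^{(i)})_{i\in I}$ satisfying (A1) and (A3). We write $d_C$ for the distance to a set $C$, $P_C$ for the metric projection, $\mathbb B$ for the closed unit ball, and

$$r(x):=\max_{i\in I}\|x-T^{(i)}x\|.$$

DEFINITION 2.1. A *method* knows $f$ and $K$ and may draw a random seed. At step $n=1,2,\dots$, it evaluates one $T^{(i)}$ at one point and then outputs $x_n\in H$. Each choice is an arbitrary function of the seed and of the answers received so far. We require only that, for fixed mappings, the queries and outputs be measurable functions of the seed.

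An algorithm with finitely many evaluations per iteration fits this definition, after repeating outputs or inserting dummy queries. No continuity, memory bound, or span condition is imposed.

THEOREM 2.1. *Let $\dim H\ge3$ and assume (A2). Read "converges" either as "converges weakly" throughout or as "converges strongly" throughout. The following are equivalent.*

(a) *For every $K$, some deterministic method converges to a solution on every instance.*

(b) *Some method converges to a solution with probability at least $3/4$ on every instance with $K=1$ and compact $X$.*

(c) *Condition (R) holds, and every $z\notin\mathrm{Argmin}\,f$ satisfies $\varrho(z)<\infty$ (weak case) or $\varrho(z)=0$ (strong case).*

(d) *If $C$ is closed, convex and disjoint from $\mathrm{Argmin}\,f$, and $f$ attains its minimum on $C$, then every minimizing sequence in $C$ converges.*

*If $\dim H\ge4$, they are also equivalent to:*

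(e) *Some method converges to a solution with probability at least $3/4$ on every instance that consists of two metric projections and has compact $X$.*

*If $f=\sum_{i\in I}f^{(i)}$ and Assumption 3.1 below holds, they are also equivalent, for either form of Algorithm 3.1, to:*

(f) *Algorithm 3.1 converges to a solution on every instance.*

THEOREM 2.2. *Let $\dim H\ge3$, assume (A2), and suppose that the method is also told a ball containing $X$. A method converging weakly to a solution on every instance exists if and only if (R) holds. A strongly convergent one exists if and only if (R) holds and $\varrho\equiv0$ on $H\setminus\mathrm{Argmin}\,f$. This is true for deterministic methods and for methods with success probability at least $3/4$.*

We use standard facts from [3]. If $T$ is firmly nonexpansive, then so is $\mathrm{Id}-T$, and

$$\|Tx-z\|^2\le\|x-z\|^2-\|x-Tx\|^2\qquad(z\in\mathrm{Fix}(T)).\tag{2.1}$$

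The demiclosedness principle and weak lower semicontinuity give the first proposition below.

PROPOSITION 2.1. *If $r(x_n)\to0$ and $\limsup f(x_n)\le\min_Xf$, then the limit of every weakly convergent subsequence of $(x_n)$ solves Problem (1.1).*

PROPOSITION 2.2 (see [13, Proposition 2.2]). *Suppose that $0\le t_{n+1}\le(1-\gamma_n)t_n+\gamma_n\eta_n$, where $\gamma_n\in(0,1]$, $\sum\gamma_n=\infty$ and $\limsup\eta_n\le0$. Then $t_n\to0$.*

## 3. Fixed Point Optimization Algorithms without a Boundedness Assumption

The following is a joint description of Algorithms 3.1 and 4.1 of [13].

ALGORITHM 3.1 (Iiduka).

*Step 0.* User $i$ chooses $u^{(i)}\in H$. Let $\bar u:=K^{-1}\sum_iu^{(i)}$. In the *incremental* form, $x_0$ is arbitrary and $d^{(i)}_{-1}:=-\nabla f^{(i)}(u^{(i)})$. In the *broadcast* form, $x_0:=\bar u$ and $d^{(i)}_{-1}:=0$.

*Step 1.* From an input $\xi_n^{(i)}$, user $i$ computes

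$$\begin{aligned}d_n^{(i)}&:=-\nabla f^{(i)}(\xi_n^{(i)})+\beta_nd_{n-1}^{(i)},\\ y_n^{(i)}&:=T^{(i)}(\xi_n^{(i)}+\lambda_nd_n^{(i)}),\\ x_n^{(i)}&:=\alpha_nu^{(i)}+(1-\alpha_n)y_n^{(i)}.\end{aligned}$$

In the incremental form, $\xi_n^{(1)}:=x_n$ and $\xi_n^{(i)}:=x_n^{(i-1)}$ for $i>1$. In the broadcast form, all inputs equal $x_n$.

*Step 2.* Set $x_{n+1}:=x_n^{(K)}$ (incremental) or $x_{n+1}:=K^{-1}\sum_ix_n^{(i)}$ (broadcast), and return to Step 1.

ASSUMPTION 3.1. *Each $f^{(i)}$ is convex with an $L$-Lipschitz gradient. The sequences $\lambda_n\in(0,2/L]$ and $\alpha_n,\beta_n\in(0,1]$ decrease to $0$ and satisfy*

$$\text{(C1) }\sum_n\alpha_n=\infty,\qquad\text{(C2) }\Big|\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big|=o(\alpha_{n+1}),\qquad\text{(C3) }\Big|1-\frac{\alpha_n}{\alpha_{n+1}}\Big|=o(\lambda_{n+1}),$$

$$\text{(C4) }\alpha_n=o(\lambda_n),\quad\text{(C5) }\lambda_n=O(\lambda_{n+1}),\quad\text{(C6) }\beta_n=o(\alpha_{n+1}),\quad\text{(C7) }\lambda_n^2=o(\alpha_n).$$

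Only (C7) is absent from [13], and both parameter choices in the experiments there satisfy it. One may take $\lambda_n=\lambda_0(n+1)^{-\mu}$, $\alpha_n=(n+1)^{-\nu}$ and $\beta_n=(n+2)^{-1}$, with $0<\mu<\nu<\min\{2\mu,1-\mu\}$.

THEOREM 3.1. *Under Assumptions 2.1 and 3.1, both forms of Algorithm 3.1 have the following properties.*

(i) *If $X\cap\mathrm{Argmin}\,f\ne\emptyset$, then $x_n$ converges strongly to the projection $z$ of $\bar u$ onto this set.*

(ii) *Suppose that $X\cap\mathrm{Argmin}\,f=\emptyset$ and (R) holds, so that the solution $z$ is unique. If $\varrho(z)<\infty$, or if some $T^{(i)}$ has bounded range, then*

$$x_n\rightharpoonup z\qquad\text{and}\qquad\limsup_{n\to\infty}\|x_n-z\|\le\varrho(z).$$

In contrast with [13, Theorems 3.1 and 4.1], boundedness of the iterates is here a conclusion. Theorem 4.1 will show that the bound $\varrho(z)$ is optimal among methods that converge weakly on every instance.

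### 3.1. Proof of Theorem 3.1

We borrow one result from [13]. It does not require strict convexity.

PROPOSITION 3.1 [13, Lemmas 3.2(i) and 4.2(i)]. *Under Assumptions 2.1 and 3.1, if the sequences $(y_n^{(i)})_n$ are bounded, then $\|x_{n+1}-x_n\|=o(\lambda_n)$.*

The next two lemmas use only Assumption 2.1.

LEMMA 3.1. *Suppose that $X\cap\mathrm{Argmin}\,f=\emptyset$ and (R) holds, and let $z$ be the solution. Let $(x_n)$ be any sequence with*

$$r(x_n)\to0,\qquad\limsup f(x_n)\le f(z).\tag{3.1}$$

*Then $\limsup\|x_n-z\|\le\varrho(z)$. If $(x_n)$ is bounded, then $x_n\rightharpoonup z$.*

*Proof.* The last claim follows from Proposition 2.1. Suppose that $\|x_n-z\|\ge\rho>0$ along a subsequence, and put $y_n:=z+\rho(x_n-z)/\|x_n-z\|$ there. Convexity gives $\limsup f(y_n)\le f(z)$. The mapping $A:=\mathrm{Id}-T^{(i)}$ is firmly nonexpansive, hence monotone, and $Az=0$. Therefore

$$\|Ay_n\|^2\le\langle Ay_n,y_n-z\rangle\le\langle Ax_n,y_n-z\rangle\le\rho\,r(x_n).$$

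Thus the bounded sequence $(y_n)$ satisfies (3.1). It follows that $y_n\rightharpoonup z$ and, by weak lower semicontinuity, $f(y_n)\to f(z)$. Hence $\rho\le\varrho(z)$. □

LEMMA 3.2. *In each case of Theorem 3.1, there are $\rho,B>0$ such that*

$$f(z)-f(x)\le B\,r(x)\|x-z\|\qquad\text{whenever }\|x-z\|\ge\rho.\tag{3.2}$$

*Proof.* In case (i), the left side is nonpositive. In case (ii), there are $\rho,\eta>0$ such that $\|x-z\|\ge\rho$ and $f(x)\le f(z)$ imply $r(x)\ge\eta$. This is clear if some $T^{(i)}$ has bounded range. Otherwise it follows from Lemma 3.1, with $\rho:=\varrho(z)+1$. Now take $\zeta\in\partial f(z)$ and $B:=\|\zeta\|/\eta$. □

Put $a_n:=\|x_n-z\|$ and $M_n:=1+\max_{k\le n}a_k$. Let $\kappa:=1$ in the incremental form and $\kappa:=K$ in the broadcast form.

LEMMA 3.3. *We have $a_{n+1}\le a_n+O(\lambda_nM_n)$ and*

$$\kappa(a_{n+1}^2-a_n^2)\le-\frac{r(x_n)^2}{16K}-2\lambda_n\big(f(x_n)-f(z)\big)+2K\alpha_n\langle\bar u-x_n,x_n-z\rangle+o(\alpha_n)M_n^2.\tag{3.3}$$

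*All vectors computed in iteration $n$ have norm $O(M_n)$.*

*Proof.* Nonexpansivity and the Lipschitz continuity of the gradients give

$$\|x_n^{(i)}-z\|\le\|\xi_n^{(i)}-z\|+\lambda_n\|d_n^{(i)}\|+\alpha_n\|u^{(i)}-z\|,$$

$$\|d_n^{(i)}\|\le\|\nabla f^{(i)}(z)\|+L\|\xi_n^{(i)}-z\|+\beta_n\|d_{n-1}^{(i)}\|.$$

Let $D_n:=\max_i\|d_n^{(i)}\|$. Induction on $i$ gives $D_n=O(M_n+\beta_nD_{n-1})$. Since $\beta_n\to0$ and $M_n$ is nondecreasing, $D_n=O(M_n)$. With (C4), this proves the first and last claims.

Put $s_n^{(i)}:=\|\xi_n^{(i)}+\lambda_nd_n^{(i)}-y_n^{(i)}\|$ and $s_n:=\sum_is_n^{(i)}$. The points $\xi_n^{(i)}$, $y_n^{(i)}$ and $x_n^{(i)}$ all lie within $s_n+O(\lambda_nM_n)$ of $x_n$. Since $\mathrm{Id}-T^{(i)}$ is nonexpansive,

$$r(x_n)\le2s_n+O(\lambda_nM_n).\tag{3.4}$$

By (2.1), the difference $\|x_n^{(i)}-z\|^2-\|\xi_n^{(i)}-z\|^2$ is at most

$$-(s_n^{(i)})^2+2\lambda_n\langle d_n^{(i)},\xi_n^{(i)}-z\rangle+2\alpha_n\langle u^{(i)}-y_n^{(i)},y_n^{(i)}-z\rangle+O(\lambda_n^2M_n^2).$$

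The functions $\langle\nabla f^{(i)}(x),x-z\rangle$ and $\langle u^{(i)}-x,x-z\rangle$ are $O(M_n)$-Lipschitz on the relevant ball. Hence this expression is at most

$$-(s_n^{(i)})^2-2\lambda_n\langle\nabla f^{(i)}(x_n),x_n-z\rangle+2\alpha_n\langle u^{(i)}-x_n,x_n-z\rangle+O\big(\lambda_nM_ns_n+(\lambda_n^2+\lambda_n\beta_n)M_n^2\big).$$

Sum over $i$. The sum of the differences is at least $\kappa(a_{n+1}^2-a_n^2)$, by telescoping in the incremental form and by convexity in the broadcast form. Young's inequality and (3.4) give

$$-\sum_i(s_n^{(i)})^2+O(\lambda_nM_ns_n)\le-\frac{s_n^2}{2K}+O(\lambda_n^2M_n^2)\le-\frac{r(x_n)^2}{16K}+O(\lambda_n^2M_n^2).$$

Convexity of $f$, (C6) and (C7) now yield (3.3). □

LEMMA 3.4. *The sequence $(x_n)$ is bounded and satisfies (3.1).*

*Proof.* Suppose that it is unbounded. Then $M_n\to\infty$, and $a_{n+1}>\max_{k\le n}a_k$ for infinitely many $n$. For large such $n$, Lemma 3.3 gives $a_n\ge M_n/2\ge\rho$. By (3.2) and (C7),

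$$2\lambda_n(f(z)-f(x_n))\le\frac{r(x_n)^2}{16K}+o(\alpha_n)M_n^2.$$

Thus (3.3) gives

$$0<\kappa(a_{n+1}^2-a_n^2)\le2K\alpha_n\big(\|\bar u-z\|a_n-a_n^2+o(1)a_n^2\big).$$

The right side is eventually negative, a contradiction.

All the sequences are therefore bounded, and Proposition 3.1 gives $a_{n+1}^2-a_n^2=o(\lambda_n)$. By (3.3) and (C4),

$$\frac{r(x_n)^2}{16K}+2\lambda_n(f(x_n)-f(z))\le o(\lambda_n).$$

Since $(f(x_n))$ is bounded, (3.1) follows. □

Lemmas 3.1 and 3.4 prove part (ii) of Theorem 3.1. In part (i), Proposition 2.1 and the definition of $z$ give $\limsup\langle\bar u-z,x_n-z\rangle\le0$. With $\gamma_n:=2K\alpha_n/\kappa$, inequality (3.3) implies

$$a_{n+1}^2\le(1-\gamma_n)a_n^2+\gamma_n\big(\langle\bar u-z,x_n-z\rangle+o(1)\big).$$

Proposition 2.2, applied for large $n$, completes the proof. □

### 3.2. Nonsmooth objective functions

For nonsmooth $f$, a regularization of Browder–Tikhonov type plays the same role.

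THEOREM 3.2. *Under Assumption 2.1 alone, some deterministic method has properties (i) and (ii) of Theorem 3.1, with $\bar u=0$.*

*Proof.* Put $\lambda_n:=n^{-2}$, $\alpha_n:=n^{-3}$ and $\psi_n:=(\lambda_nf+\frac{\alpha_n}2\|\cdot\|^2)/K$. The mapping $\mathrm{prox}_{\psi_n}\circ K^{-1}\sum_iT^{(i)}$ is a contraction with the known factor $(1+\alpha_n/K)^{-1}$. Its fixed point $\xi_n$ can therefore be approximated within $1/n$ by finitely many evaluations. It suffices to prove the claims for $(\xi_n)$.

We have $0\in\sum_i(\xi_n-T^{(i)}\xi_n)+\lambda_n\partial f(\xi_n)+\alpha_n\xi_n$. Pairing with $\xi_n-z$ gives

$$r(\xi_n)^2+\lambda_n(f(\xi_n)-f(z))+\alpha_n\langle\xi_n,\xi_n-z\rangle\le0.\tag{3.5}$$

If $\|\xi_n-z\|\ge\rho$, then (3.2) and (3.5) give $\langle\xi_n,\xi_n-z\rangle\le B^2\|\xi_n-z\|^2/(4n)$. Hence $(\xi_n)$ is bounded, and (3.5) implies (3.1). Lemma 3.1 gives (ii). In case (i), inequality (3.5) gives $\|\xi_n-z\|^2\le\langle-z,\xi_n-z\rangle$. The right side has nonpositive upper limit by Proposition 2.1. □

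## 4. Limits on Arbitrary Methods

We consider two classes of instances. In both, $X$ is required to be a point, a segment or a triangle.

**(P)** Here $\dim H\ge3$, $K=1$ and $T^{(1)}=\mathrm{prox}_g$, where $g$ is continuous and convex with minimum value $0$. The method may also evaluate $g$ and $\mathrm{prox}_{\lambda g}$ for any $\lambda>0$.

**(Q)** Here $\dim H\ge4$ and $K=2$. The mappings are the projections onto a closed hyperplane and onto a closed convex set.

THEOREM 4.1. *Assume (A2). Suppose that a method converges weakly to a solution with probability at least $3/4$ on every instance of one of these classes. Then:*

(i) *Condition (R) holds.*

(ii) *For every $z\notin\mathrm{Argmin}\,f$ and every $\rho_*\in(0,\varrho(z)]$, possibly infinite, the class contains an instance with $X=\{z\}$ on which*

$$\limsup_{n\to\infty}\|x_n-z\|\ge\rho_*$$

*with probability at least $0.7$.*

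*For (i), and for (ii) with $\rho_*<\infty$, the hypothesis is needed only for instances whose set $X$ lies in a certain ball independent of the method.*

The proof presents the method with a succession of feasible sets, each of which has its minimizers near a distinguished vertex. Once the method has moved toward that vertex, the vertex is removed and another takes over. Between queries, the vertex is moved slightly, so that the method is unlikely to certify any point that will later be removed.

### 4.1. Proof of Theorem 4.1

We treat two cases together. In *Case A*, which we must rule out, $f$ is constant on $[z-e,z+e]$, where $e\ne0$ and $z\notin\mathrm{Argmin}\,f$. In *Case B*, $z$ and $\rho_*$ are as in (ii), so that $\dim H=\infty$. After translating, assume that $z=0$ and $f(0)=0$.

Choose $w$ with directional derivative $f'(0;w)=-1$, and $\zeta\in\partial f(0)$ with $\langle\zeta,w\rangle=-1$. Put $Z:=[-e,e]$ in Case A and $Z:=\{0\}$ in Case B. Then $\zeta\perp Z$. Choose $h\notin\mathrm{span}(Z\cup\{w\})$.

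For class (P), put $H_0:=H$. For class (Q), choose a unit vector $b$ orthogonal to $Z,w,h$, and put $H_0:=b^\perp$.

In Case A, define

$$p_j:=(-1)^je,\qquad Q_k:=\{0\}.$$

In Case B, take $0<\rho_1<\rho_2<\cdots\to\rho_*$. Choose orthonormal vectors $e_j\in H_0$, orthogonal to $\zeta,w,h$, with $f(\rho_je_j)\le j^{-3}$. To see that this is possible, note that (1.2) and convexity provide unit vectors $u_k\rightharpoonup0$ with $\limsup_kf(\rho_ju_k)\le0$. Making $u_k$ orthogonal to a fixed finite-dimensional space and renormalizing changes it by $o(1)$, so (A2) applies. Define

$$p_j:=\rho_je_j,\qquad Q_k:=\Big\{\sum_{l\ge k}c_le_l:\ 0\le c_l\le\rho_l,\ \sum_lc_l^2<\infty\Big\}.$$

In both cases, the sets $Q_k$ are closed and convex, and they decrease to $\{0\}$. Consequently, for compact $S$,

$$d_{S+Q_k}(y)\to0\quad\Longrightarrow\quad y\in S.\tag{4.1}$$

Indeed, if $s_k+q_k\to y$ and $s_k\to s$ along a subsequence, then $y-s\in\bigcap_kQ_k$.

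For $t\in[0,1]$ and $k>j$, put

$$v_{j,t}:=(1-j^{-1})p_j+j^{-2}w+tj^{-3}h,\qquad S_{j,t}:=\mathrm{conv}(Z\cup\{v_{j,t}\}),\qquad C_{j,t,k}:=S_{j,t}+Q_k.$$

These sets are closed and convex, lie in $H_0$, and satisfy

$$Z+Q_k\subset C_{j,t,k}\subset Z+Q_j+j^{-2}(\|w\|+\|h\|)\mathbb B.\tag{4.2}$$

LEMMA 4.1.

(i) *For fixed $j$, the sets $S_{j,t}\setminus Z$, $t\in[0,1]$, are pairwise disjoint.*

(ii) *There are numbers $\theta_j\to0$ such that, for every $t$, every minimizer $y$ of $f$ on $S_{j,t}$ satisfies*

$$\langle y,p_j\rangle>(1-\theta_j)\|p_j\|^2.$$

*Proof.* Write $y\in S_{j,t}$ as $av_{j,t}+(1-a)z'$, with $z'\in Z$ and $a\in[0,1]$. Modulo $\mathbb Rp_j$, it equals $aj^{-2}(w+tj^{-1}h)$. The vectors $p_j,w,h$ are linearly independent, so $y$ determines $t$ when $a>0$. This proves (i).

Uniformly in $t$, convexity and (A2) give

$$f(v_{j,t})\le j^{-3}+j^{-1}f(j^{-1}w+tj^{-2}h)=-(1+o(1))j^{-2}.$$

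On the other hand, $f(y)\ge\langle\zeta,y\rangle=-a(1+o(1))j^{-2}$. A minimizer therefore has $a=1-o(1)$. Since $\|z'\|\le\|p_j\|$ and $\|p_j\|\ge\|p_1\|>0$, we get $\|y-p_j\|=o(\|p_j\|)$. □

For a nonempty closed convex set $C\subset H_0$, let $\mathcal G(C)$ consist of the convex functions $g\colon H_0\to\mathbb R$ such that

$$c\,d_C^2\le g\le\Lambda\,d_C^2\qquad\text{for some }0<c\le\Lambda<1.$$

These functions are continuous, and their Fréchet derivative at each point of $C$ is zero. The next lemma changes the zero set of $g$ while leaving $g$ exactly the same outside a neighborhood of $C$.

LEMMA 4.2. *Let $g\in\mathcal G(C)$, $\varepsilon>0$ and $U:=\{d_C\le\varepsilon\}$. There is $\delta\in(0,\varepsilon/2]$ with the following property. If $C'\subset H_0$ is nonempty, closed and convex, and*

$$\sup_{C'}d_C\le\delta,\qquad\Gamma:=\sup_Cd_{C'}<\infty,$$

*then some $g'\in\mathcal G(C')$ satisfies $g'=g$ outside $U$ and $g'\le\varepsilon^2$ on $U$.*

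*Proof.* Let $\ell$ be a continuous affine function with gradient $p$. The inequality $\ell\le\Lambda d_C^2$ says that $\ell(y+u)\le\Lambda\|u\|^2$ for all $y\in C$ and all $u$. Optimizing over $u$ gives

$$\ell\le\Lambda d_C^2\iff\sup_C\ell\le-\frac{\|p\|^2}{4\Lambda}.\tag{4.3}$$

Fix $\Lambda'\in(\Lambda,1)$ and put

$$\delta:=\min\Big\{\frac\varepsilon2,\ \frac{c\varepsilon}4\Big(\frac1\Lambda-\frac1{\Lambda'}\Big)\Big\}.$$

Let $g_0$ be the supremum of all continuous affine functions lying below both $g$ and $\Lambda'd_{C'}^2$.

We claim that $g_0=g$ outside $U$. Take $x\notin U$, $p\in\partial g(x)$ and $\ell:=g(x)+\langle p,\cdot-x\rangle$. Then $\|p\|\ge g(x)/d_C(x)\ge c\varepsilon$. By (4.3),

$$\sup_{C'}\ell\le-\frac{\|p\|^2}{4\Lambda}+\delta\|p\|\le-\frac{\|p\|^2}{4\Lambda'}.$$

Applying (4.3) to $C'$ gives $\ell\le\Lambda'd_{C'}^2$, which proves the claim.

Now put $c':=c\varepsilon^2/(\varepsilon+\Gamma)^2$ and $g':=\max\{g_0,c'd_{C'}^2\}$. Then $c'd_{C'}^2\le g'\le\Lambda'd_{C'}^2$. Since $d_{C'}\le d_C+\Gamma$, we have $c'd_{C'}^2\le c\,d_C^2\le g$ outside $U$. On $U$, both $g_0$ and $c'd_{C'}^2$ are at most $\varepsilon^2$. □

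A continuous convex function $g\ge0$ on $H_0$ with a nonempty zero set defines mappings with $X=\{g=0\}$. For (P), take $\mathrm{prox}_g$. For (Q), take the projections onto $H_0$ and onto the epigraph $\{y+sb:y\in H_0,\ s\ge g(y)\}$.

Every evaluation is determined by a pair $(\pi,g(\pi))$, where

$$\pi:=\operatorname*{argmin}_{y\in H_0}\ \big\{\|y-q\|^2+\varphi(g(y))\big\}.\tag{4.4}$$

For $\mathrm{prox}_{\lambda g}(q)$, take $\varphi(u)=2\lambda u$. For $g(q)$, take $\varphi=0$. For the projection of $q+sb$ onto the epigraph, take $\varphi(u)=(u-s)_+^2$; the projection is $\pi+\max\{g(\pi),s\}b$. A projection onto $H_0$ does not involve $g$ and counts as a dummy query with $q=0$.

We call $q$ the *base* and $\pi$ the *foot* of the query. The objective in (4.4) is strictly convex, so the following facts hold.

(F1) If $g(q)=0$, then $(\pi,g(\pi))=(q,0)$.

(F2) If a convex function $g'$ agrees with $g$ near $\pi$, it gives the same answer, because a local minimizer is global.

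(F3) If $g\in\mathcal G(C)$ and $q\notin C$, then $\pi\notin C$. Indeed, $\varphi\circ g$ has zero derivative on $C$, so $\pi\in C$ would force $\pi=q$.

A *state* consists of an integer $N\ge0$, a set $C=C_{j,t,k}$, a function $g\in\mathcal G(C)$, and a neighborhood $U=\{d_C\le\varepsilon\}$ with $\varepsilon>0$, subject to one requirement. Let $\mathcal E$ be the event that, in the run on $g$, each of the first $N$ queries has its base in $Z$ or its foot outside $U$. We require

$$\mathbb P(\mathcal E)\ge0.99+0.01\cdot2^{-N}.\tag{4.5}$$

Call a continuous convex function $g'\ge0$ *compatible* with the state if it vanishes on $Z$ and equals $g$ outside $U$. By (F1), (F2) and induction, on $\mathcal E$ the runs on $g$ and $g'$ have the same first $N$ answers and outputs, and the same query $N+1$.

A second state, written with primes, *refines* the first if

$$N'\ge N,\qquad U'\subset U,\qquad\varepsilon'\le\varepsilon/2,\qquad g'=g\text{ outside }U,\qquad g'\le\varepsilon^2\text{ on }U.$$

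Refinement is transitive and implies $|g'-g|\le\varepsilon^2$. Along an infinite chain of refinements, the functions therefore converge uniformly. The limit is compatible with every state of the chain, and its zero set is the intersection of the sets $U$.

LEMMA 4.3. *Every state has refinements of the following two kinds.*

(i) *For each sufficiently large $j'$, one with $N'=N$ and $C'=C_{j',0,j'+1}$.*

(ii) *One with $N'=N+1$ and $C'=C_{j,t',k'}$, where $k'>k$ and $|t'-t|\le2^{-N}$.*

*Proof.* Let $\delta$ be given by Lemma 4.2. In both parts $\sup_Cd_{C'}<\infty$, because for $k'\ge k$ the set $Q_k$ is the sum of $Q_{k'}$ and a compact set.

(i) For large $j'\ge k$, (4.2) gives $\sup_{C'}d_C\le\delta$. Take $g'$ from Lemma 4.2 and $\varepsilon':=\varepsilon/2$. Then $U'\subset U$ and $\mathcal E'\supset\mathcal E$.

(ii) Let $q$ be the base of query $N+1$ in the run on $g$. By Lemma 4.1(i), only countably many $t'$ satisfy $\mathbb P(q\in S_{j,t'}\setminus Z)>0$. Choose $t'\in[0,1]$ outside this countable set, with $|t'-t|\le\min\{2^{-N},\delta/\|h\|\}$.

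By (4.1), the sets $C_{j,t',k'}$ decrease to $S_{j,t'}$ as $k'\to\infty$. Thus some $k'>k$ satisfies

$$\mathbb P(q\in C'\setminus Z)\le2^{-N}/400.$$

We have $\sup_{C'}d_C\le\delta$, so Lemma 4.2 provides $g'\in\mathcal G(C')$. Let $\pi'$ be the foot of query $N+1$ in the run on $g'$. Choose $\varepsilon'\in(0,\varepsilon/2]$ so that

$$\mathbb P\big(0<d_{C'}(\pi')\le\varepsilon'\big)\le2^{-N}/400.$$

On $\mathcal E$, that query has base $q$. Outside the two exceptional events, (F3) shows that $q\in Z$ or $\pi'\notin U'$. Since $U'\subset U$, we obtain $\mathbb P(\mathcal E')\ge\mathbb P(\mathcal E)-2^{-N}/200$. This gives (4.5) for $N+1$. □

LEMMA 4.4. *Every state has a refinement with the same $j$, and with $N'=n>N$, such that the run on any function compatible with the refinement satisfies*

$$\mathbb P\big(\langle x_n,p_j\rangle>(1-\theta_j)\|p_j\|^2\big)\ge0.73.\tag{4.6}$$

*Proof.* Apply Lemma 4.3(ii) infinitely often. The parameters $t$ converge to some $t_*$, while $k\to\infty$ and $\varepsilon\to0$. Each $U$ is closed and contains all later sets $S_{j,t}$, so it contains $S_{j,t_*}$. By (4.1), the intersection of the sets $U$ is exactly $S_{j,t_*}$.

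The limit function $g_*$ therefore defines an instance of the class under consideration. On this instance, the method converges weakly to a minimizer of $f$ on $S_{j,t_*}$ with probability at least $3/4$. By Lemma 4.1(ii) and Fatou's lemma, the event in (4.6) has probability at least $0.74$ in the run on $g_*$, for some $n>N$.

Stop the chain at the state with $N'=n$. On an event of probability at least $0.99$, all functions compatible with this state, including $g_*$, produce the same $x_n$. □

We now finish the proof. Start with $N=0$, $C=C_{1,0,2}$, $g=d_C^2/2$ and $\varepsilon=1$. Apply Lemmas 4.4 and 4.3(i) alternately, each time passing to a larger $j$ of the opposite parity. This produces indices $j_m\to\infty$, times $n_m\to\infty$, and a limit function $g_\infty$.

By (4.1) and (4.2), the zero set of $g_\infty$ is $Z$. Thus $g_\infty$ defines an instance of the class. In the run on it, each event

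$$E_m:=\{\langle x_{n_m},p_{j_m}\rangle>(1-\theta_{j_m})\|p_{j_m}\|^2\}$$

has probability at least $0.73$.

In Case A, $\mathbb P(E_m\cap E_{m+1})\ge0.46$. With probability at least $0.46$, infinitely many of these intersections occur. Then $\langle x_n,e\rangle$ is infinitely often above $\|e\|^2/2$ and infinitely often below $-\|e\|^2/2$. This contradicts weak convergence with probability $3/4$, and proves (i).

In Case B, $E_m$ implies $\|x_{n_m}\|>(1-\theta_{j_m})\rho_{j_m}$. Infinitely many $E_m$ occur with probability at least $0.73$, which proves (ii).

The hypothesis was used only for the feasible sets $Z$ and $S_{j,t}$. In Case A, and in Case B with $\rho_*<\infty$, these lie in one ball. □

### 4.2. Proofs of Theorems 2.1 and 2.2

In Theorem 2.1, (c) implies (a) by Theorem 3.2, and it implies (f) by Theorem 3.1. Clearly (a) implies (b) and (e). Also, (f) implies (b), on taking $T^{(i)}=\mathrm{Id}$ for $i>1$.

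Assume (b) or (e). Theorem 4.1(i) gives (R). If $\varrho(z)>0$, Theorem 4.1(ii) rules out strong convergence with probability $3/4$. If $\varrho(z)=\infty$, it gives an instance on which the outputs are unbounded with probability at least $0.7$, which rules out weak convergence as well. Hence (c) holds.

Lemma 3.1 with $T^{(1)}=P_C$ shows that (c) implies (d). Conversely, if (R) fails, then (d) fails for a segment. If $\varrho(z)>0$, take $\zeta$ and $p_j$ as in Case B, with $\rho_*=\varrho(z)$. The function $f$ attains its minimum on $C:=z+\zeta^\perp$ at $z$, so $C$ misses $\mathrm{Argmin}\,f$. The minimizing sequence $(z+p_j)$ does not converge strongly, and it is unbounded if $\varrho(z)=\infty$. Thus (d) implies (c).

In Theorem 2.2, necessity follows from the last sentence of Theorem 4.1. For sufficiency, add the projection onto the given ball as one more mapping and apply Theorem 3.2. Under Assumption 3.1, one may instead give this projection to an extra user with zero objective and apply Theorem 3.1. □

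## 5. Examples

Each negative statement below covers randomized methods with success probability at least $3/4$.

EXAMPLE 5.1 (bilevel optimization). Let $f$ be a nonzero linear function or the $\ell_1$ norm on $\mathbb R^3$. Then (R) fails. The Moreau envelope $G$ of $g$ is convex, has a $1$-Lipschitz gradient, and has the same minimizers as $g$. Its values and gradients can be computed from the evaluations allowed in class (P). Hence no method using values and gradients of $G$ converges to a minimizer of $f$ over $\mathrm{Argmin}\,G$ for all such $G$ with nonempty compact $\mathrm{Argmin}\,G$. Assumptions of type (III) therefore cannot simply be deleted, however the algorithm is designed.

EXAMPLE 5.2 (splitting methods). Let $f$ be a nonzero linear function on $\mathbb R^4$. For every method based on projections, there are a hyperplane and a closed convex set, with nonempty compact intersection, on which the method fails. This applies to Douglas–Rachford splitting and to incremental projected subgradient methods, with any adaptive step sizes, anchoring, restarting or averaging.

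EXAMPLE 5.3 (weak convergence in [13] is optimal). On $\ell^2$, let

$$f(x):=\frac12\sum_{j\ge1}\frac{x_j^2}{j}+\frac12(\|x\|-1)_+^2.$$

This function is strictly convex and coercive, and its gradient is Lipschitz. Its first term is weakly sequentially continuous, and $\|z+\rho u_k\|^2\to\|z\|^2+\rho^2$ for unit vectors $u_k\rightharpoonup0$. Hence

$$\varrho(z)=\sqrt{(1-\|z\|^2)_+}\qquad(z\ne0).$$

Under Assumption 3.1, Algorithm 3.1 converges weakly to the solution on every instance. No method converges strongly to it on every instance, even when a ball containing $X$ is known.

EXAMPLE 5.4 (the boundedness assumption in [13]). Under (C7), Theorem 3.1 removes this assumption whenever $H$ is finite-dimensional or $f$ is coercive. In general, no algorithm can do without some such assumption.

Indeed, let $\dim H\ge3$ and $f(x):=\frac12\|Ax-y\|^2$, with $A\ne0$ bounded and linear. If $A$ has a nontrivial kernel, (R) fails. If $A$ is injective but not bounded below, there are unit vectors $u_k$ with $Au_k\to0$. They converge weakly to $0$, so $\varrho\equiv\infty$, although $f$ is strictly convex with a Lipschitz gradient. Thus, without prior information on $X$, this objective admits a weakly convergent method if and only if it is strongly convex.

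Finally, we show that the dimension restriction in Theorem 2.2 is sharp.

PROPOSITION 5.1. *For every convex $f\colon\mathbb R^2\to\mathbb R$, some deterministic method, told a closed disc $D\supset X$, converges to a solution on every instance.*

*Proof.* Enumerate $\mathbb Q^2$ as $q_1,q_2,\dots$, and put

$$O_n:=\{y\in D:\langle q_l-T^{(i)}q_l,\,y-T^{(i)}q_l\rangle\le0\ \ (l\le n,\ i\in I)\},$$

$$J_n:=\mathrm{conv}\{q_l:l\le n,\ r(q_l)=0\}.$$

Firm nonexpansivity gives $X\subset O_n$. Density and continuity give $\bigcap_nO_n=X$. The sets $J_n\subset X$ increase and cover the interior of $X$. Hence $\Delta_n:=\mathrm{area}(O_n\setminus J_n)+1/n\to0$.

Let $x_n$ minimize $f+\Delta_n^{1/4}\|\cdot\|^2$ on $O_n$, and let $z$ be the solution of least norm. Then

$$f(x_n)+\Delta_n^{1/4}\|x_n\|^2\le f(z)+\Delta_n^{1/4}\|z\|^2.\tag{5.1}$$

Every cluster point of $(x_n)$ is thus a solution, and we are done if the solution is unique. Otherwise there are two possibilities.

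If $X$ is a segment on a line $\mathcal L$, then $f=f(z)$ on a nondegenerate subsegment, so $f\ge f(z)$ on $\mathcal L$. The triangle spanned by $X$ and $x_n$ lies in $O_n$, and $J_n$ has zero area. Therefore $d_{\mathcal L}(x_n)=O(\Delta_n)$.

If $X$ contains a disc and $x_n\notin X$, shrink that disc toward $x_n$ with ratio $d_X(x_n)/(2\operatorname{diam}D)$. Its image lies in $O_n\setminus X$. Therefore $d_X(x_n)=O(\Delta_n^{1/2})$.

In either case, $f(x_n)\ge f(z)-O(\Delta_n^{1/2})$. By (5.1), $\limsup\|x_n\|\le\|z\|$, and so $x_n\to z$. □

## 6. Conclusion and Future Work

In Hilbert spaces of dimension at least three, we characterized the convex functions, Lipschitz on bounded sets, that admit a weakly or strongly convergent algorithm for all firmly nonexpansive fixed point constraints. Apart from constraints that meet $\mathrm{Argmin}\,f$, such an algorithm exists only when every minimizing sequence already converges. For convex component functions with Lipschitz gradients, the incremental and broadcast algorithms of [13], under the extra condition (C7), cover every case that any algorithm can cover.

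We have not determined whether the two-projection result holds in dimension three, or whether (C7) can be dropped. It also remains to find the corresponding characterizations for extended-valued objectives, for monotone variational inequalities, and in Banach spaces.

## REFERENCES

[1] Attouch, H., Czarnecki, M.-O., Peypouquet, J.: Prox-penalization and splitting methods for constrained variational problems. SIAM Journal on Optimization **21**, 149–173 (2011)

[2] Bastounis, A., Hansen, A.C., Vlačić, V.: The extended Smale's 9th problem. arXiv:2110.15734 (2021)

[3] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)

[4] Ben-Artzi, J., Colbrook, M.J., Hansen, A.C., Nevanlinna, O., Seidel, M.: Computing spectra: On the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280

[5] Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Mathematical Programming **195**, 553–603 (2022)

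[6] Bùi, M.N., Luo, H., Wang, X.: The Douglas–Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147 (2026)

[7] Cabot, A.: Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization. SIAM Journal on Optimization **15**, 555–572 (2005)

[8] Dontchev, A.L., Zolezzi, T.: Well-Posed Optimization Problems. Lecture Notes in Mathematics 1543. Springer (1993)

[9] Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791 (2025)

[10] Fan, K., Glicksberg, I.: Some geometric properties of the spheres in a normed linear space. Duke Mathematical Journal **25**, 553–568 (1958)

[11] Gold, E.M.: Language identification in the limit. Information and Control **10**, 447–474 (1967)

[12] Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Analysis **57**, 35–61 (2004)

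[13] Iiduka, H.: Fixed point optimization algorithms for distributed optimization in networked systems. SIAM Journal on Optimization **23**, 1–26 (2013)

[14] Neumann, E.: Computational problems in metric fixed point theory and their Weihrauch degrees. Logical Methods in Computer Science **11**(4) (2015)

[15] Ogura, N., Yamada, I.: Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. Numerical Functional Analysis and Optimization **23**, 113–137 (2002)

[16] Ryu, E.K., Liu, Y., Yin, W.: Douglas–Rachford splitting and ADMM for pathological convex optimization. Computational Optimization and Applications **74**, 747–778 (2019)

[17] Solodov, M.: An explicit descent method for bilevel convex optimization. Journal of Convex Analysis **14**, 227–237 (2007)

[18] Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. Elsevier (2001)
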